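# Prediction with a Redundant Past

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov model (HMM) with $n$ states and $d$ output symbols can be predicted to average error $\epsilon$ using $d^{O(\log n/\epsilon)}$ data and time. Sharan, Kakade, Liang and Valiant proved this, gave a matching conditional lower bound, and asked whether polynomial data might suffice for *robust* sequences, which stay predictable when their past is partly erased. We determine what robustness is worth to an efficient algorithm.

Suppose that erasing a random half of the past raises the optimal log loss by at most $\kappa$. For every $\epsilon\ge C\kappa$, we give an online algorithm with average squared Hellinger error $\epsilon$ that uses $(d/\kappa)^{O(\log(n/\kappa)/\log(\epsilon/\kappa))}$ data and time. This is polynomial in $n$, $d$ and $1/\epsilon$ once $\epsilon/\kappa$ is a small fixed power of $d/\epsilon$. The algorithm learns from one trajectory and needs no mixing, rank or separation condition. It applies to every robust stationary source whose past and future share at most $\log n$ nats of Rényi information, and in particular to every stationary HMM whose hidden chain has small entropy rate.

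Under the hardness assumption used by Sharan et al., the exponent of $d$ is optimal up to a constant factor, and robustness gives no improvement when $\epsilon\le c\kappa$. The exponent therefore drops from $\Theta(\log n/\kappa)$ to $\Theta(\log n)$ as $\epsilon$ crosses a constant-factor window around $\kappa$.

## 1 Redundancy, Computation, and Prediction

We study the task of forecasting $x_t$ from $x_1,\dots,x_{t-1}$ when the law of the sequence is unknown. Sharan, Kakade, Liang and Valiant [1] showed that if past and future have mutual information $I$, then the last $I/\epsilon$ symbols suffice for average KL error $\epsilon$. The resulting table of contexts has $d^{I/\epsilon}$ entries, so its size is exponential in $1/\epsilon$ even for binary data.

They also showed that efficient algorithms cannot in general avoid this cost. Their hard sequences are built from parities, where the loss of a few symbols destroys a prediction. They suggested [1, Section 1.4] that sequences which tolerate random erasure or corruption might be learnable from $\mathrm{poly}(d,I,1/\epsilon)$ data. This raises three questions:

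- What structure does robustness force on an otherwise arbitrary source?
- Can that structure be learned in polynomial time?
- How does the cost depend on the robustness and on the target accuracy?

We describe a stationary source by two parameters, defined formally in Section 3. It is *$\kappa$-robust* if some predictor that sees a random half of the past has expected KL error at most $\kappa$. It has *width* $n$ if the order-two Rényi information between past and future is at most $\log n$. Every stationary HMM with $n$ states has width $n$.

The *error* of an algorithm is the expected squared Hellinger distance between its forecast and the true law of $x_t$ given the entire, unerased past, averaged over $t=1,\dots,T$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $0<C\kappa\le\epsilon\le1$. A randomized online algorithm, given only $n,d,\kappa,\epsilon$, has error at most $\epsilon$ on every $\kappa$-robust source of width $n$, provided that*
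$$T\ \ge\ (d/\kappa)^{\,C\log(n/\kappa)/\log(\epsilon/\kappa)} .$$
*It uses $\mathrm{poly}(T)$ arithmetic operations.*

Error $\epsilon$ implies average $\ell_1$ error at most $2\sqrt\epsilon$. Mixing each forecast with weight $\epsilon$ of the uniform distribution gives average KL error $O(\epsilon\log(d/\epsilon))$. This follows from the standard bound on $\mathrm{KL}(p\|q)$ by $O(1+\log\max p/q)$ times the squared Hellinger distance [17].

**Corollary 1.** *Fix $\gamma\in(0,1]$ and let $\kappa=(\epsilon/C)(\epsilon/d)^\gamma$. Every $\kappa$-robust source of width $n$ can be predicted to error $\epsilon$ with $(nd/\epsilon)^{O(1/\gamma)}$ data and time. This includes every stationary $n$-state HMM whose hidden chain has entropy rate at most $\kappa/2$, whatever its emissions.*

For example, the HMM used in [1, Proposition 3] to show that windows of length $\Omega(\log n/\epsilon)$ are necessary has a deterministic hidden chain. A Markov model for it needs $n^{\Omega(1/\epsilon)}$ contexts, whereas Corollary 1 predicts it in time $\mathrm{poly}(n/\epsilon)$.

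The algorithm rests on a structure theorem that does not involve the alphabet size.

**Theorem 2.** *Let $0<\kappa\le1/2$. For every $\kappa$-robust source $\mu$ of width $n$, there is an HMM $Q$ with $\mathrm{poly}(n/\kappa)$ states such that*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\log\frac{\mu(x_1^T)}{Q(x_1^T)}=O(\kappa).$$

### 1.1 Interpretation of Robustness and Width

The erasure rate $1/2$ is only a normalization. If some predictor has KL error $\eta$ when symbols are erased or corrupted at a small rate $\delta$, then the source is $(\eta/\delta)$-robust (Lemma 1). For fixed $\delta$, our hypothesis thus follows from the one proposed in [1].

The polynomial in Corollary 1 must involve $n$ rather than $\log n$. Repeat a uniformly random binary word of length $n$ forever, starting at a random phase. For each word this source is $0$-robust and has $I\le\log n$. Yet its first $n$ symbols are independent fair bits to a learner who does not know the word.

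Shannon information cannot replace Rényi information either. Use the source above with probability $\epsilon$, and a constant sequence otherwise. Then $I\le\epsilon\log n+\log2$, but the error is $\Omega(\epsilon)$ until time $n$, which is exponential in $I/\epsilon$.

### 1.2 Lower Bounds

Theorem 1 has an error floor of order $\kappa$, and its exponent improves only logarithmically above that floor. Both features are necessary under the planted constraint satisfaction conjecture used in [1], which we state in Section 6.

**Theorem 3.** *Assume Conjecture 1, and let $c=10^{-4}$. Fix a large $n$ and $\kappa,\epsilon\in[n^{-1/3},c]$. Consider an algorithm that runs in time polynomial in $d$ and has error at most $\epsilon$, over $T=T(d)$ steps, on every $\kappa$-robust stationary HMM with $n$ states. Then $T\ge d^{\Omega(\log n/\log(2+\epsilon/\kappa))}$. If $\epsilon\le c\kappa$, then $T\ge d^{\Omega(\log n/\epsilon)}$.*

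In this range of parameters, the number of observations needed by efficient algorithms is as follows.

| Target error | Observations | Attained by |
|---|---|---|
| $\epsilon\le c\kappa$ | $d^{\Theta(\log n/\epsilon)}$ | a Markov model [1, 2] |
| $\epsilon\ge C\kappa$ | $d^{\Theta(\log n/\log(\epsilon/\kappa))}$ | Theorem 1 |

### 1.3 Future Directions

Theorem 3 concerns the exponent of $d$. It leaves open whether error $O(\kappa)$, rather than $\kappa^{1-\gamma}$, is attainable in polynomial time for binary sequences. We have not optimized constants, and our algorithm is not practical.

Robustness is also a strong hypothesis. A source can violate it for purely local reasons, as a first-order Markov chain does. It would be useful to learn redundant long-range structure in the presence of fragile short-range structure.

### 1.4 Related Work

**Prediction of HMMs.** Han, Jiang and Wu [2] determined the minimax prediction risk for HMMs. Their polynomial-time guarantee for large models is $O(\log n\log d/\log T)$, the same rate as in [1]. Known polynomial-time learning results use nondegeneracy conditions on the parameters [4, 5, 6] or conditional queries [7]. We use neither.

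**Mixtures of Product Measures.** The closest structural result is due to Austin [8]. He showed that a distribution with small dual total correlation is a low-information mixture of measures that are close to products in transportation distance. We borrow his idea of conditioning on a subset of coordinates. We need a conclusion about likelihoods, and a dictionary of polynomial size even though robustness holds only on average. The concavity in Lemma 1 goes back to Han [9], and the optimality condition in Section 4 is familiar from rate–distortion theory [10].

**List-Decodable Estimation.** Finding a distribution that explains a small fraction of a sample is the subject of [11, 12, 13]. We follow Diakonikolas, Kane, Karmalkar, Pensia and Pittas [14] in selecting *pairs* of samples whose differences have bounded moments, and then taking the neighborhood of a random sample. Their guarantee is Euclidean. Ours is in Hellinger distance with no loss depending on $d$, and it allows dependent samples that are merely dominated by a product distribution.

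**Combining Experts.** Our final predictor combines the specialists of Freund, Schapire, Singer and Warmuth [15] with the Soft-Bayes update of Orseau, Lattimore and Legg [16].

## 2 Proof Sketch of Theorem 1

Call a product distribution on words a *template*. Let $K=\Theta(\log(n/\kappa))$, and consider a window of about $K/\kappa$ symbols. Split its positions randomly into two halves. Robustness implies that the halves share $O(K)$ nats, and that the symbols in each half are nearly independent given the other half. So the window is explained by a template that takes $O(K)$ nats to describe.

This is true only on average. We therefore cut a window whenever its description cost grows too large. The cost is nearly superadditive, so the expected number of cuts is constant. All the pieces then come from one dictionary of size $e^{O(K)}$ (Section 4).

To find the dictionary, note that two samples from the same template can be swapped at any position without changing their joint law. A semidefinite program selects pairs of past windows whose degree-$D$ moments are compatible with this symmetry. Averaging the partners of one window improves an estimate of its template. Degree $D=O(K/\log R)$ suffices to reach squared distance $O(R^3K)$ (Appendix A).

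Finally, the estimates serve as experts in an online forecaster, which has to identify neither the cuts nor the correct templates (Section 5). Its error per symbol is $O(R^3\kappa)$.

## 3 Definitions and Notation

Logarithms are natural. A *source* is a stationary process $(x_t)_{t\in\mathbb Z}$ over an alphabet $\Sigma$ of size $d\ge2$, and $\mu(y)$ is the probability of the word $y$. For an interval $J$, write $x_{<J}$ for everything before $J$. The source has *width* $n$ if
$$\mathbb E\,\frac{\Pr(x_J\mid x_{<J})}{\mu(x_J)}\le n\quad\text{for every finite interval }J. \tag{1}$$

By Jensen's inequality, (1) also holds when we condition on only part of the past, and the Shannon information between past and future is at most $\log n$. An $n$-state HMM satisfies (1) because $\Pr(y\mid x_{<J})\le\sum_s\Pr(y\mid s)$, where $s$ ranges over the states at the start of $J$.

For distributions $p,q$ on $\Sigma$, let $\mathrm{Hel}(p,q)=\sum_\sigma(\sqrt{p(\sigma)}-\sqrt{q(\sigma)})^2\le2$. Its square root is a metric. If $p_t$ is the law of $x_t$ given the infinite past and $q_t$ is the forecast, the *error* is $\frac1T\sum_{t\le T}\mathbb E\,\mathrm{Hel}(p_t,q_t)$.

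A *template* of length $j$ is a tuple $\theta=(\theta_1,\dots,\theta_j)$ of distributions on $\Sigma$. We put $\theta(y)=\prod_i\theta_i(y_i)$ and $\mathrm{Hel}(\theta,\theta')=\sum_i\mathrm{Hel}(\theta_i,\theta_i')$.

Let $S\subseteq\mathbb Z$ contain each integer independently with probability $\rho$. Define
$$L(\rho)=\mathbb E_S\,H(x_0\mid x_{S\cap(-\infty,0)}),\qquad F_k(\rho)=\mathbb E_S\,H(x_{S\cap[k]}).$$
The source is *$\kappa$-robust* if $L(1/2)-L(1)\le\kappa$.

The derivative $F_k'(\rho)=\sum_{i\le k}\mathbb E_S H(x_i\mid x_{S\cap[k]\setminus\{i\}})$ is nonincreasing, so $F_k$ is concave. By the chain rule, $k\rho L(\rho)$ is the expected entropy of the retained symbols in $[k]$ given those retained before time $1$. Hence
$$k\rho L(\rho)\le F_k(\rho)\le k\rho L(\rho)+\log n. \tag{2}$$

**Lemma 1.** *Consider a source of finite width.*

*(a) Suppose some predictor has expected KL error $\eta$ when each past symbol is, independently with probability $\delta\le1/2$, erased or replaced by a random symbol independent of the data. Then the source is $(\eta/\delta)$-robust.*

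*(b) If the source is a stationary HMM whose hidden chain has entropy rate $\beta$, then it is $2\beta$-robust.*

*Proof.* (a) By (2), $\rho L(\rho)=\lim_k F_k(\rho)/k$. So $\rho(L(\rho)-L(1))$ is concave, and it vanishes at $1$. Writing $1-\delta=2\delta\cdot\frac12+(1-2\delta)\cdot1$ gives
$$L(1-\delta)-L(1)\ge\delta\,(L(1/2)-L(1)).$$
The left side is at most $\eta$, because replacements can be simulated from erasures.

(b) Let $s_t$ be the hidden state. Then $F_k(1/2)\le H(s_1^k)+\frac k2H(x_0\mid s_0)$ and $F_k(1)\ge kH(x_0\mid s_0)$. Divide by $k$ and let $k\to\infty$. ∎

Outside Section 6, the source is $\kappa$-robust with width $n$, and $0<\kappa\le1/2$. Set
$$Z=(2n/\kappa)^{12},\qquad K=\log Z,\qquad k=\lceil K/\kappa\rceil.$$
Then $\kappa k\le2K$ and $nk^3\le Z$. By (1) and Markov's inequality,
$$\Pr\big[\Pr(x_J\mid x_{<J})>Z\mu(x_J)\text{ for some interval }J\subseteq[k]\big]\le1/k. \tag{3}$$
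The same holds if we condition only on the earlier symbols in $[k]$.

## 4 Describing a Robust Source with Few Templates

**Proposition 1.** *There is a dictionary $\mathcal D$ of at most $Z^9$ templates, each of length at most $k$, and a rule that partitions $[k]$ into intervals depending on $x_1^k$, with the following properties. Every part $J$ has some $\theta\in\mathcal D$ with $\mu(x_J)\le Z^7\theta(x_J)$. The expected number of parts is at most $45$.*

We first define the description cost. For each $j\le k$, choose a prior $\pi_j$ on templates of length $j$ to maximize $\mathbb E\log g(x_1^j)$, where
$$g(y)=\mathbb E_{\theta\sim\pi_{|y|}}\sqrt{\theta(y)}.$$
A maximizer exists by compactness, and $g>0$ on the support of $\mu$. Moving the prior toward a point mass cannot increase the objective, so
$$\mathbb E\Big[\sqrt{\theta(x_1^j)}\,\big/\,g(x_1^j)\Big]\le1\quad\text{for every template }\theta\text{ of length }j. \tag{4}$$

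The *cost* of a word is $c(y)=\log(\mu(y)/g(y)^2)$. We will use that $g(y)^2\le\bar\theta(y)$, where $\bar\theta(y)=\mathbb E_{\theta\sim\pi_{|y|}}\theta(y)$ is a probability distribution for each length.

**Lemma 2.** $\mathbb E\,c(x_1^k)\le11K$.

*Proof.* Write $F=F_k$ and $\Phi(\rho)=F(\rho)-\rho F(1)$. By (2), $\Phi(1/2)\le\kappa k/2+\log n$. Since $\Phi$ is concave and $\Phi(0)=0$, we also have $\Phi'(1/2)\le2\Phi(1/2)$.

It suffices to exhibit one good prior. Choose $S\subseteq[k]$ uniformly. Draw $z$ from the law of $x_S$, and independently draw $z'$ from the law of $x_{S^c}$. Set
$$\theta_i=\Pr(x_i=\cdot\mid x_S=z)\ \text{ for }i\notin S,\qquad \theta_i=\Pr(x_i=\cdot\mid x_{S^c}=z')\ \text{ for }i\in S.$$
Call this law on $(S,z,z')$ the prior $\pi$.

Given $x=x_1^k$, define a second law $\pi^x$. Under it $S$ is still uniform, but $z$ is drawn from the conditional law of $x_S$ given $x_{S^c}$, and $z'$ independently from that of $x_{S^c}$ given $x_S$. Jensen's inequality gives
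$$\log\mathbb E_\pi\sqrt{\theta(x)}\ \ge\ \tfrac12\mathbb E_{\pi^x}\log\theta(x)-\mathrm{KL}(\pi^x\|\pi).$$

Now average over $x$. The words $(z,x_{S^c})$ and $(x_S,z')$ each have law $\mu$. So the average of $-\mathbb E_{\pi^x}\log\theta(x)$ is
$$2\,\mathbb E_S\sum_{i\notin S}H(x_i\mid x_S)=F'(1/2).$$
The average of the KL term is $2\,\mathbb E_S I(x_S;x_{S^c})=4\Phi(1/2)$. Therefore
$$\mathbb E\,c(x)\le-F(1)+F'(1/2)+8\Phi(1/2)\le10\,\Phi(1/2)\le5\kappa k+10\log n\le11K.\qquad∎$$

*Proof of Proposition 1.* For a partition $\mathcal J$ of $[k]$ into intervals, define
$$Y_{\mathcal J}=\frac{g(x)}{\mu(x)}\prod_{J\in\mathcal J}\frac{\mu(x_J)}{g(x_J)}.$$
Expand $g(x)$ as an average of $\prod_J\sqrt{\theta_J(x_J)}$, where $\theta_J$ is the restriction of $\theta$ to $J$. Applying (4) to each factor gives $\mathbb EY_{\mathcal J}\le1$.

Form $\mathcal D$ by drawing $\lceil Z^8\rceil$ templates from each $\pi_j$, and add the one-symbol marginal of $\mu$. Consider four events.

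1. For every interval $J\subseteq[k]$, the probability of $x_J$ given the earlier symbols of $[k]$ is at most $Z\mu(x_J)$.
2. For every $J$, $\bar\theta(x_J)\le Z\mu(x_J)$. In particular $c(x_J)\ge-K$.
3. For every partition, $Y_{\mathcal J}\le Z^{2|\mathcal J|}$.
4. Whenever $c(x_J)\le6K$ and $\bar\theta(x_J)\le Z\mu(x_J)$, some $\theta\in\mathcal D$ has $\mu(x_J)\le Z^7\theta(x_J)$.

Each of the first three fails with probability at most $1/k$. This follows from (3) and Markov's inequality, since there are at most $k^m$ partitions with $m$ parts.

For the fourth, fix a word $y$ satisfying its two conditions. By the Paley–Zygmund inequality, a draw from $\pi_{|y|}$ has $\sqrt{\theta(y)}\ge g(y)/2$ with probability at least $g(y)^2/(4\bar\theta(y))\ge Z^{-7}/4$. Such a draw has $\theta(y)\ge Z^{-7}\mu(y)$. So the fourth event fails with probability at most $k^2e^{-Z/4}\le4/k$. Fix a dictionary for which this bound holds.

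If any event fails, use the partition into singletons. This adds at most $7$ to the expected number of parts.

Otherwise, scan from left to right and close the current interval as soon as its cost exceeds $6K$. This produces a partition $\mathcal J$ with $m$ parts, of which all but possibly the last have cost above $6K$. Events 1–3 give
$$6K(m-1)-K\le\sum_Jc(x_J)=c(x)+2\log Y_{\mathcal J}+\log\frac{\mu(x)}{\prod_J\mu(x_J)}\le c(x)+5mK.$$
Thus $m\le7+c(x)/K$.

Split off the last position of each part as a singleton. Whatever remains has cost at most $6K$, so events 2 and 4 supply its template. Finally, $\Pr[c(x)<-t]\le e^{-t}$ because $g^2\le\bar\theta$. Lemma 2 then gives $\mathbb E\max(c(x),0)\le12K$. The expected number of parts is at most $7+2(7+12)=45$. ∎

*Proof of Theorem 2.* Let $Q$ repeatedly choose a uniformly random template from $\mathcal D$ and emit a sample from it. This HMM has at most $kZ^9$ states.

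Partition each consecutive window of length $k$ by Proposition 1, and bound $Q(x_1^T)$ below by the probability of the corresponding path. Let $\iota_J=\log(\Pr(x_J\mid x_1^{\min J-1})/\mu(x_J))$. A part $J$ contributes at most $\iota_J+7K+9K$ to $\log(\mu/Q)$. Moreover $\iota_J\le K+e^{\iota_J}/Z$. By (1), the expected contribution of a window is at most $45\cdot17K+k^2n/Z=O(\kappa k)$.

This proves the bound when $k$ divides $T$. The general case follows because the divergence is nondecreasing in $T$. ∎

## 5 Predicting Well with Templates

Fix $2\le R\le1/\kappa$, and set
$$\alpha=Z^{-13},\qquad D=\Big\lceil\frac{15\log(1/\alpha)}{\log R}\Big\rceil .$$
Then $D=O(K/\log R)$, $R^{-D}\le\alpha^{15}$ and $k/D\le\kappa^{-2}$. Consequently, $1/\alpha$ and the number of subsets of $[k]$ of size at most $D$ are both at most $\kappa^{-O(D)}$.

A *polynomial of degree $D$* on $\Sigma^j$ is a sum of functions that each depend on at most $D$ positions.

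**Definition 1.** A list $y_1,\dots,y_N\in\Sigma^j$ *contains* a template $\theta$ of full support if there is a set $G\subseteq[N]$ with $|G|\ge\alpha N$ such that
$$\frac1N\sum_{a\in G}P(y_a)^2\le\alpha^{-2}\,\mathbb E_{y\sim\theta}P(y)^2\quad\text{for every polynomial }P\text{ of degree }D. \tag{5}$$

The following proposition is proved in Appendix A.

**Proposition 2.** *There is a randomized procedure that takes $N$ words of a common length $j\le k$ and outputs a template $\hat\theta$ in time $\mathrm{poly}(N)(d/\kappa)^{O(D)}$. For each template $\theta$ contained in the list, with probability at least $p_0=\kappa^{O(D)}$,*
$$\mathrm{Hel}(\theta,\hat\theta)\le10^4R^3D. \tag{6}$$

**The algorithm.** Divide time into windows of length $k$. An *expert* consists of an interval $J\subseteq[k]$, a template $\hat\theta$ indexed by $J$, and a weight $W$. Start with one expert, the uniform template on $[k]$, with weight $1$. In each window do the following.

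1. Give each expert a working weight $z=W$.
2. At position $i$, forecast $q_i$, the $z$-weighted average of $\hat\theta_i$ over the experts whose interval contains $i$. On seeing the symbol $\sigma$, multiply the working weight of each such expert by $\dfrac{q_i(\sigma)+\hat\theta_i(\sigma)}{2q_i(\sigma)}$.
3. At the end of the window, replace each $W$ by $(1-\alpha)W+\alpha z$.
4. For each interval $J$, run Proposition 2 once on the restrictions to $J$ of all windows seen so far. Add the output as a new expert with weight $1$.

Steps 2 and 3 preserve the total weight. The first expert ensures that $q_i>0$. The analysis needs one inequality.

**Lemma 3.** *For distributions $p,\theta,q$, let $f=(q-\theta)/(q+\theta)$, with $0/0=0$. Then*
$$\mathbb E_pf\le5\,\mathrm{Hel}(p,\theta)-\tfrac14\mathrm{Hel}(\theta,q).$$

*Proof.* Let $\Delta=\sum(q-\theta)^2/(q+\theta)$. This is at least $\mathrm{Hel}(\theta,q)$ and at least $\mathbb E_\theta f^2$. Since $\sum(q+\theta)f=0$ and $\sum(q-\theta)f=\Delta$, we have $\mathbb E_\theta f=-\Delta/2$.

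Write $p-\theta=(\sqrt p-\sqrt\theta)^2+2\sqrt\theta(\sqrt p-\sqrt\theta)$. By $|f|\le1$ and Cauchy–Schwarz,
$$\mathbb E_pf-\mathbb E_\theta f\le\mathrm{Hel}(p,\theta)+2\sqrt{\Delta\,\mathrm{Hel}(p,\theta)}\le5\,\mathrm{Hel}(p,\theta)+\Delta/4.\qquad∎$$

*Proof of Theorem 1.* Consider $M=\lceil T/k\rceil$ windows, with $M\ge(d/\kappa)^{C_1D}$ for a large constant $C_1$.

Replace each coordinate $\theta_i$ of each dictionary template by $(1-\kappa)\theta_i+\kappa/d$. The probability of a word is multiplied by at least $(1-\kappa)^k\ge Z^{-4}$.

A *slot* is a pair $(J,\theta)$ of an interval $J\subseteq[k]$ and a smoothed dictionary template of that length. There are at most $Z^{10}$ slots. A window *fits* the slot if its restriction to $J$ satisfies
$$\Pr(x_J\mid x_{<J})\le Z^{12}\theta(x_J).$$
By (3), with probability at least $1-1/k$, a window fits all the slots that Proposition 1 assigns to it.

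Fix a slot. We first show that the algorithm predicts well on $J$ in nearly all windows that fit it.

*Step 1: an accurate expert is created early.* Let $\chi(y)$ list an orthonormal basis, under $\theta$, of the polynomials of degree $D$. Taking products of one-position bases gives
$$\|\chi(y)\|^2=\sum_{A\subseteq J,\,|A|\le D}\ \prod_{i\in A}\Big(\frac1{\theta_i(y_i)}-1\Big)\le\Lambda,\qquad\Lambda=(d/\kappa)^{O(D)}.$$

Let $X_a=\chi(x_J)\chi(x_J)^\top$ if window $a$ fits, and $X_a=0$ otherwise. Let $\bar X_a$ be its conditional expectation given everything before $J$ in window $a$. The definition of fitting gives $\bar X_a\preceq Z^{12}\,\mathrm{Id}$. The matrices $X_a-\bar X_a$ are martingale differences, so
$$\mathbb E\Big\|\sum_{a\le M}(X_a-\bar X_a)\Big\|_F^2\le M\Lambda^2.$$
Except with probability $\Lambda^2/M\le\alpha$, it follows that
$$\sum_{a\le M}X_a\preceq(Z^{12}+1)M\,\mathrm{Id}\preceq(M/\alpha)\,\mathrm{Id}.$$

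Suppose this holds, and that at least $\alpha M$ of the first $N\le M$ windows fit. Then $N\ge\alpha M$, and the restrictions of these $N$ windows to $J$ contain $\theta$. From then on, each run of Proposition 2 on $J$ achieves (6) with probability at least $p_0$, using fresh randomness.

*Assign* to the slot the first expert on $J$ that satisfies (6). The expected number of fitting windows before an expert is assigned is at most
$$\alpha M+(\alpha M+1)+1/p_0\le3\alpha M.$$

*Step 2: this expert rarely gains much.* Let $\Gamma=z/W$ be the factor by which its working weight grows in a window. Its weight is multiplied by $1-\alpha+\alpha\Gamma$. This is always at least $e^{-2\alpha}$, and it exceeds $e$ when $\Gamma>e/\alpha$. The weight starts at $1$ and never exceeds the number of experts, which is at most $1+Mk^2$. So the number of windows with $\Gamma>e/\alpha$ is at most
$$\log(1+Mk^2)+2\alpha M\le3\alpha M.$$

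*Step 3: a small gain implies accurate forecasts.* Consider a window at whose start the slot has an assigned expert $\hat\theta$. Let $f_i=(q_i-\hat\theta_i)/(q_i+\hat\theta_i)$, so that $\prod_{i\in J}(1+f_i(x_i))=1/\Gamma$. In each of the products
$$\prod_{i\in J}\sqrt{\frac{\theta_i(x_i)}{p_i(x_i)}}\;e^{\mathrm{Hel}(p_i,\theta_i)/2}\qquad\text{and}\qquad\prod_{i\in J}(1+f_i(x_i))\,e^{-\mathbb E_{p_i}f_i},$$
every factor has conditional mean at most $1$. So both products are at most $1/\alpha$, except with probability $2\alpha$.

Suppose both bounds hold, the window fits, and $\Gamma\le e/\alpha$. Taking logarithms gives
$$\sum_{i\in J}\mathrm{Hel}(p_i,\theta_i)\le38K,\qquad-\sum_{i\in J}\mathbb E_{p_i}f_i\le27K.$$
The first bound and (6) give $\sum_{i\in J}\mathrm{Hel}(p_i,\hat\theta_i)=O(R^3K)$. The second bound and Lemma 3 then give $\sum_{i\in J}\mathrm{Hel}(\hat\theta_i,q_i)=O(R^3K)$. Hence
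$$\sum_{i\in J}\mathrm{Hel}(p_i,q_i)=O(R^3K). \tag{7}$$

*Step 4: summing up.* Add the exceptions in Steps 1–3 over all slots, together with the exception from (3). The expected number of exceptional windows is at most $8\alpha MZ^{10}+M/k\le2M/k$. Each contributes error at most $2k$.

Every other window is partitioned into intervals that satisfy (7), and a window has at most $45$ parts in expectation. The total expected error is $O(MR^3K)$. The average error is therefore at most $C_0R^3\kappa$ for an absolute constant $C_0\ge1$.

Take $R=(\epsilon/(C_0\kappa))^{1/3}$. If $C\ge8C_0$, then $2\le R\le1/\kappa$ and $D=O(\log(n/\kappa)/\log(\epsilon/\kappa))$. For large $C$, the hypothesis on $T$ gives the required bound on $M$ and makes the running time polynomial in $T$. ∎

## 6 Lower Bounds for Robust HMMs

We adapt the coding construction of [1, Section 5]. A code of low rate gives the first bound of Theorem 3. A code of high rate, as in [1], gives the second.

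A *clause* is an $s$-tuple of literals on distinct variables among $N$. Let $Q$ be a distribution on $\{0,1\}^s$, and let $\xi\in\{0,1\}^N$ be an assignment. A *planted clause* is sampled in three steps: choose the variables uniformly, draw $v$ from the equal mixture of $Q$ and the uniform distribution, and choose the signs so that the literals have values $v$ under $\xi$. We use the following case of the assumption in [1], due to Feldman, Perkins and Vempala [3].

**Conjecture 1.** *Fix $s$ and an $r$-wise uniform $Q$. A polynomial-time algorithm that, for every $\xi$, distinguishes planted clauses from uniform clauses with probability $2/3$ needs $\tilde\Omega(N^{(r+1)/2})$ clauses.*

*Proof of Theorem 3.* In this section $k\ge s$ denotes a block length. Let $Q$ be uniform on a binary linear code of length $s$ whose codimension is at least $1000\epsilon k+2$.

*The source.* Split the variables into $s$ equal groups. The alphabet consists of the $2N$ literals and a blank. A block is a planted clause whose $i$th variable lies in the $i$th group, followed by $k-s$ blanks. The source is a sequence of independent blocks with a uniformly random phase.

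A clause respects the groups with probability at least $s^{-s}$, independently of $v$. So a trajectory of length $T$ can be simulated, with high probability, from $O_s(T)$ clauses. Let $u_t$ be the conditional law of the next symbol when the clauses are uniform instead. It is either uniform on the literals of one group or a point mass on the blank.

*The reduction.* In the planted case, the past reveals the phase and the earlier bits of $v$. Thus
$$\mathbb E\,\mathrm{KL}(p_t\|u_t)=\frac{s\log2-H(v)}k\ge500\,\epsilon\log2,$$
because $H(v)\le\log2+\frac12H(Q)+\frac s2\log2$. Also $p_t\le2u_t$, so $\mathrm{KL}(p_t\|u_t)\le\chi^2(p_t\|u_t)\le6\,\mathrm{Hel}(p_t,u_t)$.

Run the given predictor, and compute
$$Y_t=\frac{q_t(x_t)-u_t(x_t)}{q_t(x_t)+u_t(x_t)}\in[-1,1].$$
For uniform clauses, Lemma 3 gives $\mathbb EY_t\le0$. For planted clauses, Lemma 3 and the triangle inequality give
$$\mathbb EY_t\ge\mathbb E\big[\tfrac14\mathrm{Hel}(q_t,u_t)-5\,\mathrm{Hel}(p_t,q_t)\big]\ge\mathbb E\big[\tfrac18\mathrm{Hel}(p_t,u_t)-6\,\mathrm{Hel}(p_t,q_t)\big].$$
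The time average of the right side is at least $(500\log2/48-6)\epsilon>\epsilon$. Averaging over $O(\epsilon^{-2})$ independent trajectories therefore distinguishes the two cases. If $Q$ is $r$-wise uniform, Conjecture 1 implies $T\ge d^{\Omega(r+1)}$.

It remains to choose the code. Put $m=\lfloor\frac13\log_2n\rfloor$.

*Low rate.* Let $k=\lceil2m/\kappa\rceil$ and $s=m+2+\lceil1000\epsilon k\rceil\le k$. Greedily choose $s$ vectors in $\mathbb F_2^m$ of which any $r$ are independent. This is possible when $\sum_{i<r}\binom si<2^m$, which permits
$$r+1=\Omega\big(m/\log(2s/m)\big)=\Omega\big(\log n/\log(2+\epsilon/\kappa)\big).$$

Let $Q$ be the law of their inner products with a uniform message in $\mathbb F_2^m$. The hidden state records the position, together with either the message or the fact that $v$ is uniform. This takes $(2^m+1)k\le n$ states. The hidden entropy rate is at most $m/k$, so the source is $\kappa$-robust by Lemma 1(b).

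*High rate.* Suppose $\epsilon\le c\kappa$, and let $s=k=\lfloor(m-2)/(1000\epsilon)\rfloor\ge2m$. By the Gilbert–Varshamov bound, some $m\times k$ matrix of full rank generates a code of distance greater than $k/10$. Let $Q$ be uniform on its null space. Then $Q$ is $r$-wise uniform for $r=\lfloor k/10\rfloor=\Omega(\log n/\epsilon)$.

The hidden state records the position, together with either the current bit and partial syndrome, or the fact that $v$ is uniform. This takes $(2^{m+1}+1)k\le n$ states. A random half of the past reveals the phase, and forecasting $u_t$ has KL error at most $m(\log2)/k\le2000\epsilon\le\kappa$. So this source is also $\kappa$-robust. ∎

## Appendix A: Proof of Proposition 2

The procedure repeats one refinement step.

**Lemma 4.** *Suppose the list contains $\theta$, and we are given $\hat\theta$ and $h\ge10^4R^3D$ with $\mathrm{Hel}(\theta,\hat\theta)\le h$. In time $\mathrm{poly}(N)(d/\kappa)^{O(D)}$ we can produce a template $\theta'$ such that $\mathrm{Hel}(\theta,\theta')\le h/R$ with probability at least $\alpha/4$.*

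To deduce Proposition 2, start from the uniform template with $h=2k$. Apply Lemma 4 and divide $h$ by $R$ until $h<10^4R^3D$. If this takes $\ell\ge1$ rounds, then $R^\ell\le2k/D$. Since $\alpha/4\ge R^{-D}$, all rounds succeed with probability at least $(2k/D)^{-D}\ge\kappa^{O(D)}$.

The rest of the appendix proves Lemma 4.

### A.1 A Semidefinite Program on Pairs

Order $\Sigma$. An *atom* is a triple $u=(i,\sigma,\tau)$ of a position $i$ and symbols $\sigma<\tau$. Let $\psi_u(y,y')$ be $1$ if $(y_i,y'_i)=(\sigma,\tau)$, be $-1$ if $(y_i,y'_i)=(\tau,\sigma)$, and be $0$ otherwise.

For a set $U$ of $D$ atoms at distinct positions, let $\psi_U=\prod_{u\in U}\psi_u$, and let $\psi$ be the vector of all the $\psi_U$. Define $\omega_u=2\theta_i(\sigma)\theta_i(\tau)$, and define $\hat\omega_u$ from $\hat\theta$ in the same way.

The program has variables $w_{ab}\in[0,1]$ for $a,b\in[N]$, and $r_{U'}\ge0$ for sets $U'$ of at most $D$ atoms at distinct positions. It maximizes $N^{-2}\sum_{a,b}w_{ab}$ subject to
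$$\sum_{|U'|=f}r_{U'}\le\frac{(4h)^f}{f!}\quad(0\le f\le D),$$
$$\frac1{N^2}\sum_{a,b}w_{ab}\,\psi(y_a,y_b)\psi(y_a,y_b)^\top\preceq\alpha^{-7}\operatorname{diag}(B),\qquad B_U=\sum_{U'\subseteq U}r_{U'}\prod_{u\in U\setminus U'}2\hat\omega_u. \tag{8}$$

The program has size $\mathrm{poly}(N)(d/\kappa)^{O(D)}$. It is bounded, and strictly feasible at an interior choice of $r$ with small positive $w$. The ellipsoid method [18] therefore finds a feasible $w$ within $\alpha^3$ of the optimum in polynomial time. Decreasing $w$ preserves feasibility, so we may take its entries to have $O(K)$ bits.

Choose $a\in[N]$ uniformly. Output as $\theta'$ the one-position marginals of the distribution that picks $y_b$ with probability proportional to $w_{ab}$. If row $a$ is zero, output $\hat\theta$.

Let $G$ be as in Definition 1, and write $w(A,A')$ for the total weight on $A\times A'$.

**Lemma 5.** $w(G,G)\ge\frac34|G|^2$.

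*Proof.* Under $\theta\otimes\theta$, each $\psi_u$ has mean zero, and distinct atoms at one position have disjoint supports. So the $\psi_U$ are orthogonal, with $\mathbb E\psi_U^2=\omega_U:=\prod_{u\in U}\omega_u$. A linear combination of them has degree $D$ in each argument. Applying (5) to each argument in turn gives
$$\frac1{N^2}\sum_{a,b\in G}\psi(y_a,y_b)\psi(y_a,y_b)^\top\preceq\alpha^{-4}\operatorname{diag}(\omega_U).$$

Put $r^*_u=2(\sqrt{\omega_u}-\sqrt{\hat\omega_u})^2$, so that $\omega_u\le2\hat\omega_u+r^*_u$. We have
$$\sum_ur_u^*\le2\sum_i\mathrm{Hel}(\theta_i\otimes\theta_i,\hat\theta_i\otimes\hat\theta_i)\le4h.$$
Hence $r^*_{U'}=\prod_{u\in U'}r^*_u$ satisfies the linear constraints, and its vector $B^*$ has $B^*_U\ge\omega_U$.

We obtain another feasible point by giving weight $1$ to each pair in $G\times G$, multiplying all other weights by $1-\alpha^3$, and replacing $r$ by $(1-\alpha^3)r+\alpha^3r^*$. Its objective exceeds that of $w$ by at most $\alpha^3$. Therefore $w(G,G)\ge|G|^2-2\alpha^3N^2\ge\frac34|G|^2$. ∎

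### A.2 Selected Pairs Agree on Linear Statistics

Let $E_f$ denote the elementary symmetric polynomial of degree $f$.

**Lemma 6.** *If $z\in[-1,1]^j$ has $\sum z_i=\lambda\ge4D$ and $\sum z_i^2\le\lambda^2/(8D)$, then $E_D(z)\ge(\lambda/2)^D/D!$.*

*Proof.* We show by induction that $E_f\ge\frac\lambda{2f}E_{f-1}>0$ for $f\le D$. The case $f=1$ is clear. The earlier cases give $0<E_{f-l}\le(2D/\lambda)^{l-1}E_{f-1}$. For $l\ge2$ we have $|\sum z_i^l|\le\sum z_i^2$. Newton's identities then yield
$$fE_f=\sum_{l=1}^f(-1)^{l-1}E_{f-l}\sum_iz_i^l\ \ge\ E_{f-1}\Big(\lambda-\frac{4D}\lambda\sum_iz_i^2\Big)\ge\frac\lambda2E_{f-1}.\qquad∎$$

A *test* is a function $\phi(y)=\sum_i\phi_i(y_i)$ with $|\phi_i|\le1/2$. Put
$$\theta(\phi)=\mathbb E_\theta\phi,\qquad V=6h+8\sum_i\mathbb E_{\theta_i}\phi_i^2,\qquad s=4\sqrt{RDV}.$$
Since $h\ge D$, we have $V\ge6D$ and $s\ge4D$.

**Lemma 7.** *For every test $\phi$:*

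*(a) The pairs with $|\phi(y_a)-\phi(y_b)|>s$ have total weight at most $2\alpha^8N^2$.*

*(b) At most $\alpha^{13}N$ indices $a\in G$ have $|\phi(y_a)-\theta(\phi)|>s$.*

*Proof.* (a) For $u=(i,\sigma,\tau)$ let $\delta_u=\phi_i(\sigma)-\phi_i(\tau)\in[-1,1]$, and let $\delta_U=\prod_{u\in U}\delta_u$. Using $\hat\theta_i\le2\theta_i+2(\sqrt{\hat\theta_i}-\sqrt{\theta_i})^2$, we get
$$A:=\sum_u2\hat\omega_u\delta_u^2=4\sum_i\operatorname{Var}_{\hat\theta_i}\phi_i\le8\sum_i\mathbb E_{\theta_i}\phi_i^2+2h.$$
Therefore
$$\sum_UB_U\delta_U^2\le\sum_{f=0}^D\frac{(4h)^f}{f!}\frac{A^{D-f}}{(D-f)!}\le\frac{V^D}{D!}.$$

For a pair $(y,y')$, let $z_i=\phi_i(y_i)-\phi_i(y'_i)$, and let $z^2$ be the vector of squares. Then $E_D(z)=\sum_U\delta_U\psi_U$ and $E_D(z^2)=\sum_U\delta_U^2\psi_U^2$. Testing (8) against the vector $(\delta_U)$, and separately using its diagonal entries, gives
$$\frac1{N^2}\sum_{a,b} w_{ab}E_D(z)^2\le\alpha^{-7}\frac{V^D}{D!},\qquad\frac1{N^2}\sum_{a,b} w_{ab}E_D(z^2)\le\alpha^{-7}\frac{V^D}{D!}.$$

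If $\sum z_i^2>2RV$, Lemma 6 applied to $z^2$ gives $E_D(z^2)\ge(RV)^D/D!$. Such pairs have weight at most $\alpha^{-7}R^{-D}N^2$.

If $\sum z_i^2\le2RV=s^2/(8D)$ and $|\sum z_i|>s$, Lemma 6 applied to $\pm z$ gives $|E_D(z)|\ge(s/2)^D/D!$. Such pairs have weight at most $\alpha^{-7}D!\,(4V/s^2)^DN^2\le\alpha^{-7}R^{-D}N^2$. Part (a) follows from $R^{-D}\le\alpha^{15}$.

(b) Under $\theta$, the variable $X=\phi(y)-\theta(\phi)$ is a sum of independent centered terms in $[-1,1]$ with total variance at most $V$. For $t=\sqrt{D/V}\le1$, we have $\mathbb E\cosh(tX)\le e^{t^2V}=e^D$. Hence
$$\mathbb EX^{2D}\le(2D)!\,t^{-2D}e^D\le(4eDV)^D\le(s^2/R)^D.$$
Apply (5) to $P=X^D$, and use Markov's inequality. ∎

### A.3 Averaging a Neighborhood

*Proof of Lemma 4.* Call $b$ *loose* if $w(G,b)<\alpha^4N$. Call $a\in G$ *good* if $w(a,G)\ge|G|/2$ and row $a$ has weight at most $4\alpha^3N$ on loose indices.

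By Lemma 5, at least half of $G$ satisfies the first condition. The total weight from $G$ to loose indices is at most $\alpha^4N^2$, so at most $\alpha N/4$ indices of $G$ violate the second. The chosen row is therefore good with probability at least $\alpha/4$. Assume that it is.

Fix any test $\phi$, and call $b$ *far* if $|\phi(y_b)-\theta(\phi)|>2s$. By Lemma 7(b), a far index that is not loose receives weight at least $\alpha^4N/2$ from pairs counted in Lemma 7(a). So there are at most $4\alpha^4N$ such indices.

Far indices thus carry weight at most $8\alpha^3N$ in the chosen row, whose total weight is at least $\alpha N/2$. Every deviation $|\phi(y_b)-\theta(\phi)|$ is at most $k$. It follows that
$$|\theta'(\phi)-\theta(\phi)|\le2s+16\alpha^2k\le3s. \tag{9}$$

Whether a row is good does not depend on $\phi$, so (9) holds for all tests at once. Let $h'=\mathrm{Hel}(\theta,\theta')$, and choose
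$$\phi_i=\frac12\cdot\frac{\sqrt{\theta'_i}-\sqrt{\theta_i}}{\sqrt{\theta'_i}+\sqrt{\theta_i}}.$$
Then $\theta'(\phi)-\theta(\phi)=h'/2$ and $\sum_i\mathbb E_{\theta_i}\phi_i^2\le h'/4$. Inequality (9) gives
$$h'^2\le576\,RD\,(6h+2h').$$
If $h'>h/R$, this implies $h'\le576RD(6R+2)<10^4R^2D\le h/R$, a contradiction. ∎
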